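\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\UO}{\mathrm{UO}}
\newcommand{\aI}{a_{\mathcal I}}
\newcommand{\mB}{m_{\mathcal B}}

\title{\LARGE \bf Barometer-Aided Attitude and Bias Estimation:\\ Global Exponential Stability Beyond Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Inertial Measurement Unit (IMU) cannot separate gravity from vehicle acceleration, and a barometer is among the cheapest sensors that help to do so. Existing guarantees for barometer-aided attitude observers are almost global or local, and they assume an unbiased IMU and a persistently exciting acceleration. This work presents a finite-dimensional hybrid observer that uses an IMU, a magnetometer and a barometer to estimate the attitude, the vertical motion, and constant gyroscope and accelerometer biases of known maximal size. Consider any motion with bounded angular velocity and acceleration in a non-vertical magnetic field. If some estimator that reproduces noise-free trajectories is robustly and globally exponentially stable along it, then so is this observer, for a large enough order and update period. For bounded jerk and an unbiased accelerometer, we determine exactly the excitation that makes the error linear in the noise, and we show that exponential stability itself does not require excitation. In particular, attitude and gyroscope bias are recovered globally and exponentially in hover, and along every periodic flight outside one explicit ambiguous family.
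\end{abstract}

\section{INTRODUCTION}

Autonomous vehicles need a reliable attitude estimate even when satellite navigation is lost. Standard complementary filters \cite{mahony} read the accelerometer as a gravity sensor, which gives a wrong tilt as soon as the vehicle accelerates. Gyroscope integration bridges such phases only briefly, because low-cost inertial sensors are biased. An aiding sensor should therefore correct the tilt during maneuvers, help to identify the biases, and remain useful when the vehicle stops maneuvering.

Aiding by a full velocity measurement is well developed, \textit{e.g.}, \cite{hua,benallegue}. Partial measurements have been studied more recently, with Pitot tubes in \cite{oliveira,pitot} and with scalar attitude outputs in \cite{melis}, where a gyroscope bias is estimated with local guarantees. The closest work is that of Nyoba Tchonkeu, Berkane and Hamel. In \cite{source} they cascade a barometer-driven Riccati observer with a complementary filter. Their main theorem gives almost global asymptotic stability under a uniform observability condition, which they derive from persistent excitation (PE) of all three components of the inertial specific acceleration. In \cite{sequel} they add a locally exponentially stable observer that needs PE of the two horizontal components only. Both designs assume an unbiased IMU, and the biased case is left open in \cite{source}. Both PE conditions fail in hover and in steady cruise.

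In this paper we allow constant biases of known maximal size in both inertial sensors. Theorem~\ref{thm:main} gives an observer that is globally exponentially stable, with a noise error of order $\nu^{1/q}$ for noise level $\nu\le1$. Its observability hypothesis is also necessary for any estimator that reproduces noise-free trajectories to have this property. For a non-vertical magnetic field, the hypothesis of \cite[Th.~1]{source} is a special case with $q=1$. We then reduce the observability question to a single angle about the magnetic field. For motions with bounded jerk, this gives the following results.
\begin{itemize}
\item With an unbiased accelerometer, $q=1$ is equivalent to an explicit excitation condition. For bounded velocity and no biases, this condition is PE of \emph{one scalar}, the east--west acceleration. In that setting, global stability needs less excitation than the local result of \cite{sequel}.
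\item With an unbiased accelerometer and an unknown gyroscope bias, \emph{no excitation} is needed for exponential stability. It suffices that the east--west acceleration vanish once in every interval of some fixed length, and that the component of specific acceleration carrying gravity across the magnetic field stay away from zero. Hover is covered with the best possible value $q=2$, although its linearization is unobservable. All periodic flights are covered, except one family on which no estimator can succeed.
\item With both biases unknown, $q=1$ holds if the measured magnetic direction keeps moving and a one-parameter family of $4\times4$ Gramians is uniformly positive.
\end{itemize}
These gains have a cost. The estimate jumps once per update period, this period must be at least as long as the observability window, and each jump requires a global minimization. For bounded noise, the nonconvex part of that minimization has two scalar variables.

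The design uses several known ideas: moving-horizon observers \cite{michalska}, IMU preintegration with a Taylor correction for the bias \cite{forster}, penalized Taylor models of a residual \cite{nesterov}, and parameter search by dense exploration or by competing observers \cite{tyukin,chong}. Jumps were used to obtain global stability on $\SO$ in \cite{hybrid}, and our necessity proof follows the indistinguishability argument of \cite{sontag}. The reflection that appears below is a dynamic version of the twofold ambiguity of an attitude computed from one direction and one angle \cite{shuster}.

\section{PRELIMINARY MATERIAL}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $e_1,e_2,e_3$ for the canonical basis of $\mathbb R^3$, and $\mathbb S^2$ for the unit sphere. The matrix $u^\times$ is defined by $u^\times x=u\times x$. For $u\in\mathbb S^2$ one has $|\exp(\theta u^\times)-I_3|=2|\sin(\theta/2)|$. If $R_i\in\SO$ and $\dot R_i=R_i\omega_i^\times$ for $i=1,2$, then differentiating $R_1R_2^\top$ gives, for $s\ge t$,
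\begin{equation}
\big|\,|R_1-R_2|(s)-|R_1-R_2|(t)\,\big|\le\int_t^s|\omega_1-\omega_2|. \label{eq:flow}
\end{equation}

On a window $[t,t+T]$, the $L^2$ norm is denoted by $\|\cdot\|$. We use the standard inequalities \cite[Ch.~4--5]{adams}
\begin{align}
\sup\,(|F|+|\dot F|)&\le C(\|F\|+\|\ddot F\|), \label{eq:sob}\\
\|\dot F\|^2&\le C\|F\|\,(\|F\|+\|\ddot F\|), \label{eq:gn}
\end{align}
which hold for all $F\in H^2$ with $C$ depending only on $T$. A barometer sees an acceleration through two integrations with unknown initial values. We therefore introduce the seminorm
\[
\|f\|_*:=\min\{\|F\|:\ \ddot F=f\}\ \le\ T^2\|f\|.
\]

\begin{lemma}\label{lem:bump}
If $f$ is $L$-Lipschitz on the window and $\max|f|\ge A>0$, then $\|f\|_*\ge A\,l^{5/2}/60$, where $l=\min\{T,A/(2L)\}$.
\end{lemma}
\begin{proof}
On a subinterval of length $l$, identified with $[0,l]$, $f$ has constant sign and $|f|\ge A/2$. The function $\phi(s)=s^2(l-s)^2$ satisfies $\int_0^l\phi=l^5/30$ and $\int_0^l\ddot\phi^2=4l^5/5$. If $\ddot F=f$, two integrations by parts give $Al^5/60\le|\int_0^l f\phi|=|\int_0^l F\ddot\phi|\le l^{5/2}\|F\|$.
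\end{proof}

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on the design parameters and on the constants in the hypotheses in force. In particular, they do not depend on the position of the window.

\section{PROBLEM DESCRIPTION}

A \emph{motion} is a solution on $t\ge0$ of
\begin{equation}
\dot p=v,\qquad \dot v=Ra+ge_3,\qquad \dot R=R\omega^\times. \label{eq:model}
\end{equation}
Here $R\in\SO$ is the attitude, $p$ and $v$ are the inertial position and velocity, and $\omega$ and $a$ are the body-frame angular velocity and specific acceleration. Let $m\in\mathbb S^2$ be the known inertial direction of the magnetic field, and put $h=e_3^\top p$, $\aI=Ra$ and $\mB=R^\top m$. The sensors deliver
\begin{equation}
\begin{aligned}
\omega_y&=\omega+b_\omega+n_\omega, & a_y&=a+b_a+n_a,\\
m_y&=\mB+n_m, & y&=h+n_h.
\end{aligned}\label{eq:sensors}
\end{equation}
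The biases are unknown constants in the closed balls $\mathbb B_\omega$ and $\mathbb B_a$, centered at the origin, with known radii $\bar b_\omega,\bar b_a\ge0$. The setting of \cite{source,sequel} is $\bar b_\omega=\bar b_a=0$. The level of the noise $n=(n_\omega,n_a,n_m,n_h)$ is
\[
\nu:=\sup_t\Big(\int_t^{t+1}|n|^2\Big)^{1/2}.
\]

\begin{assumption}\label{as:1}
The signals $\omega$ and $a$ are continuous and bounded, and $\kappa:=|m\times e_3|>0$.
\end{assumption}
\begin{assumption}[bounded jerk]\label{as:2}
The signal $\aI$ is globally Lipschitz.
\end{assumption}

Assumption~\ref{as:1} holds throughout. Assumption~\ref{as:2} is used only where it is mentioned.

The vectors $u_1=(e_3-(m^\top e_3)m)/\kappa$ and $u_2=m\times u_1$ form an orthonormal basis of $m^\perp$. The first lies in the magnetic meridian plane $\mathrm{span}\{m,e_3\}$, and the second spans the horizontal east--west axis. We set
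\begin{equation}
a_\perp:=u_1^\top\aI=u_1^\top\dot v-g\kappa,\qquad a_E:=u_2^\top\aI=u_2^\top\dot v. \label{eq:comp}
\end{equation}

The state to be estimated is
\[
X=(h,\dot h,R,b_\omega,b_a)\in\mathcal X:=\mathbb R^2\times\SO\times\mathbb B_\omega\times\mathbb B_a.
\]
An \emph{estimator} is any rule that produces $\hat X(t)$ from a starting time $t_0$, a guess $\hat X(t_0)\in\mathcal X$ and the measurements on $[t_0,t]$. It is \emph{exact} if, for every motion, a correct guess and $n=0$ give $\hat X\equiv X$. For instance, a copy of the model with an innovation that vanishes with the output error is exact.

Let $\Delta(t)$ be the sum of the norms of the five components of $\hat X(t)-X(t)$. Given a motion and $q\ge1$, the objective is to have constants $C,\alpha>0$ such that
\begin{equation}
\Delta(t)\le Ce^{-\alpha(t-t_0)}\Delta(t_0)+C\nu^{1/q} \label{eq:ges}
\end{equation}
for all $t\ge t_0\ge0$, all admissible biases, all guesses in $\mathcal X$, and all noises with $\nu\le1$. For $\nu=0$ this is uniform global exponential stability, whatever the value of $q$.

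\section{PROPOSED OBSERVER DESIGN}

We first determine which motions reveal the state. We then construct an observer that achieves \eqref{eq:ges} along them, and finally describe its implementation.

\subsection{Observability of the Attitude and the Biases}

Fix a window $[t,t+T]$. A second trajectory with biases $b_\omega-\beta$ and $b_a-\delta$ gives the same IMU readings if its inputs are $\omega+\beta$ and $a+\delta$. Write its attitude as $ER$ and its altitude as $h+F$. Then
\begin{equation}
\dot E=E(R\beta)^\times,\quad \ddot F=f:=e_3^\top\big(E(\aI+R\delta)-\aI\big). \label{eq:alt}
\end{equation}
We call $(E(t),\beta,\delta)\in\SO\times2\mathbb B_\omega\times2\mathbb B_a$ an \emph{alternative}. Its size and its output discrepancy are
\[
\varrho:=|E(t)-I_3|+|\beta|+|\delta|,\qquad D:=\|Em-m\|+\|f\|_*.
\]
Both are bounded by a constant.

\begin{definition}
A motion is \emph{uniformly observable of order $q\ge1$}, written $\UO_q$, if there exist $T,\mu>0$ such that $D\ge\mu\varrho^q$ for every $t\ge0$ and every alternative.
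\end{definition}

The property persists when $T$ or $q$ is increased. It can be tested on rotations about $m$ at constant rate. A \emph{twist} consists of $\delta\in2\mathbb B_a$ and an angle $\varphi(s)=\varphi_0+\ell(s-t)$ with $|\ell|\le\bar b_\omega$. Put
\[
E_\varphi:=\exp(2\varphi\,m^\times),\qquad w_\varphi:=a_\perp\sin\varphi+a_E\cos\varphi.
\]
Since $E_\varphi^\top e_3-e_3=-2\kappa\sin\varphi\,(u_1\sin\varphi+u_2\cos\varphi)$, replacing $E$ by $E_\varphi$ in $f$ gives
\begin{equation}
f_\varphi=-2\kappa\,w_\varphi\sin\varphi+e_3^\top E_\varphi R\delta. \label{eq:factor}
\end{equation}
The movement of the magnetic direction in the body frame is measured by $\sigma(t):=\min_{u\in\mathbb S^2}\|\mB-u\|^2$. Finally, let
\[
\varrho_\varphi:=2|\sin\varphi_0|+2|\ell|+|\delta|,\qquad D_\varphi:=\|f_\varphi\|_*+|\ell|\sigma.
\]

\begin{lemma}\label{lem:red}
Fix $T>0$.

(a) For every alternative there is a twist with $D_\varphi\le CD$ and $\varrho\le C(\varrho_\varphi+D)$. Consequently, if $D_\varphi\ge c\varrho_\varphi^q$ for all $t$ and all twists, then the motion is $\UO_q$.

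(b) For every twist there is an alternative with $\varrho=\varrho_\varphi$ and $D\le C(\|f_\varphi\|_*+|\ell|\sqrt\sigma)$.
\end{lemma}

\begin{proof}
(a) Put $\tilde m=E^\top m$, $\gamma=R\beta$ and $D_m=\|\tilde m-m\|\le D$. Then $\dot{\tilde m}=\tilde m\times\gamma$ and $|\ddot{\tilde m}|\le C|\beta|$. We first claim that, for one of the choices $\lambda=\pm|\beta|$,
\begin{equation}
\int_t^{t+T}|\gamma^\top\tilde m-\lambda|\le CD_m. \label{eq:rate}
\end{equation}
The integral never exceeds $2T|\beta|$, so we may assume $|\beta|>D_m$. Applying \eqref{eq:gn} to $\tilde m-m$ then gives $\|\dot{\tilde m}\|^2\le CD_m|\beta|$. If $\gamma^\top\tilde m$ has no zero, give $\lambda$ its sign. In that case
\[
|\gamma^\top\tilde m-\lambda|\le\frac{|\beta|^2-(\gamma^\top\tilde m)^2}{|\beta|}=\frac{|\dot{\tilde m}|^2}{|\beta|},
\]
and \eqref{eq:rate} follows. If $\gamma^\top\tilde m$ has a zero, then $|\dot{\tilde m}|=|\beta|$ at that time. The bound on $\ddot{\tilde m}$ yields $\|\dot{\tilde m}\|^2\ge c|\beta|^2$. Hence $|\beta|\le CD_m$, and \eqref{eq:rate} holds again.

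Set $\ell=\lambda/2$. If $\beta\ne0$, the unit vector $u=\beta/\lambda$ satisfies
\[
|\mB-u|^2=|m-\gamma/\lambda|^2\le2|m-\tilde m|^2+4\,\frac{|\gamma^\top\tilde m-\lambda|}{|\lambda|}.
\]
With \eqref{eq:rate}, this gives $|\ell|\sigma\le CD_m$, which is also true for $\beta=0$.

Next, let $H(s)=\exp(-\lambda(s-t)m^\times)E(s)$. Then $H^\top m=\tilde m$ and $\dot H=H(\gamma-\lambda\tilde m)^\times$, where
\[
\gamma-\lambda\tilde m=(\gamma^\top\tilde m-\lambda)\tilde m+\dot{\tilde m}\times(\tilde m-m)+\dot{\tilde m}\times m.
\]
The last term cancels in the derivative of $K=H-H(\tilde m\times m)^\times$, so that
\[
|\dot K|\le|\gamma^\top\tilde m-\lambda|+3|\beta|\,|\tilde m-m|.
\]
Thus $K$ varies by at most $CD_m$ on the window, and $|H-K|\le|\tilde m-m|$.

Choose $s_0$ with $|\tilde m(s_0)-m|\le D_m/\sqrt T$. Let $S$ be a rotation of least angle with $Sm=\tilde m(s_0)$, so that $|S-I_3|=|\tilde m(s_0)-m|$. The rotation $H(s_0)S$ fixes $m$, and hence equals $\exp(2\varphi_0m^\times)$ for some $\varphi_0$. For the twist defined by $\varphi_0$, $\ell$ and the same $\delta$, we obtain
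\begin{equation}
|E(s)-E_\varphi(s)|\le|\tilde m(s)-m|+CD_m. \label{eq:close}
\end{equation}
Therefore $\|f-f_\varphi\|\le CD_m$, and so $D_\varphi\le CD$. Evaluating \eqref{eq:close} at $s_0$ and using $|E(t)-E(s_0)|\le T|\beta|=2T|\ell|$ gives $\varrho\le C(\varrho_\varphi+D)$. If $D_\varphi\ge c\varrho_\varphi^q$, it follows that $\varrho^q\le C(D+D^q)\le CD$.

(b) Take $E(t)=E_\varphi(t)$, the same $\delta$, and $\beta=2\ell u$, where $u$ attains the minimum in $\sigma$. By \eqref{eq:flow},
\[
|E-E_\varphi|\le2|\ell|\int_t^{t+T}|Ru-m|\le2|\ell|\sqrt{T\sigma}.
\]
Since $E_\varphi m=m$, the bound on $D$ follows.
\end{proof}

For $\bar b_a=0$, Lemma~\ref{lem:red} and \eqref{eq:factor} describe all ambiguous motions. An alternative with $\varrho>0$ and $D=0$ exists if and only if some twist satisfies
\begin{equation}
\sin\varphi\not\equiv0,\qquad w_\varphi\equiv0,\qquad \ell\sigma=0. \label{eq:mirror}
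\end{equation}
Here we used that $\sin\varphi$ has isolated zeros unless it vanishes identically. Condition \eqref{eq:mirror} says that $\aI$ stays in a plane containing $m$. Either this plane is fixed and differs from the meridian plane, or it turns uniformly about $m$ while $\mB$ is constant. In both cases, $E_\varphi\aI$ is the mirror image of $\aI$ in the meridian plane. A vehicle with $a_E\equiv0$ is its own mirror image, which explains why it can do without excitation.

Two elementary facts will be used repeatedly. Under Assumption~\ref{as:2}, the functions $w_\varphi$ are uniformly bounded and uniformly Lipschitz. Since $|\sin\varphi|\le C\varrho_\varphi$ on the window,
\begin{equation}
f_\varphi\ \text{is}\ C\varrho_\varphi\text{-Lipschitz}. \label{eq:lip}
\end{equation}
Also, on every subinterval $\mathcal J$ of a fixed length $l>0$,
\begin{equation}
\max_{\mathcal J}|\sin\varphi|\ge c\,(|\sin\varphi_0|+|\ell|). \label{eq:sine}
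\end{equation}
To see this, shorten $\mathcal J$ so that $\bar b_\omega l\le1$. The subtraction formula for the sine at the endpoints gives $|\sin(\ell l)|\le2\max_{\mathcal J}|\sin\varphi|$, which bounds $|\ell|$. Then use $|\sin\varphi_0|\le\max_{\mathcal J}|\sin\varphi|+T|\ell|$.

\begin{lemma}[no excitation]\label{lem:nope}
Let Assumption~\ref{as:2} hold, let $\bar b_a=0$, and let $\bar b_\omega$ be arbitrary.

(a) Suppose that $|a_\perp|\ge a_0>0$ at all times and that $a_E$ has a zero in every closed interval of length $\tau$. Then the motion is $\UO_{9/2}$ with $T=3\tau$. The constant $\mu$ depends only on $a_0,\tau,\kappa,\bar b_\omega$ and the bounds in Assumptions~\ref{as:1} and~\ref{as:2}.

(b) If $v$ is bounded and $a_E\equiv0$, then the motion is $\UO_2$, and it is not $\UO_q$ for any $q<2$.
\end{lemma}

\begin{proof}
(a) We show that $\max|f_\varphi|\ge c\varrho_\varphi^2$. If $\cos\varphi$ vanishes in the window, then $|f_\varphi|\ge2\kappa a_0$ at that time, which suffices because $\varrho_\varphi$ is bounded. Otherwise, we may add a multiple of $\pi$ to $\varphi$ and assume $|\varphi|<\pi/2$ on the window. Take zeros $s_1\in[t,t+\tau]$ and $s_2\in[t+2\tau,t+3\tau]$ of $a_E$. By \eqref{eq:factor},
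\[
|f_\varphi(s_i)|=2\kappa|a_\perp(s_i)|\sin^2\varphi(s_i)\ge c\,\varphi(s_i)^2.
\]
As $\varphi$ is affine and $s_2-s_1\ge\tau$, we have $\varrho_\varphi\le C\max_i|\varphi(s_i)|$. This proves the claim. Lemma~\ref{lem:bump} and \eqref{eq:lip} now give $\|f_\varphi\|_*\ge c\varrho_\varphi^2\varrho_\varphi^{5/2}$, and Lemma~\ref{lem:red}(a) applies.

(b) By \eqref{eq:comp}, the mean of $a_\perp$ on every window is at most $-g\kappa/2$ when $T$ is large. Hence $|a_\perp|\ge g\kappa/4$ on a subinterval of fixed length. The function $f_\varphi=-2\kappa a_\perp\sin^2\varphi$ is $C\varrho_\varphi^2$-Lipschitz, and $\max|f_\varphi|\ge c\varrho_\varphi^2$ by \eqref{eq:sine}. Lemmas~\ref{lem:bump} and~\ref{lem:red}(a) give $\UO_2$. Conversely, for any $T$, Lemma~\ref{lem:red}(b) with $\ell=0$ and $\varphi_0\to0$ gives alternatives with $D\le C\varrho^2$ and $0<\varrho\to0$.
\end{proof}

Part (a) places no lower bound on the amplitude of any maneuver. Its hypothesis on $a_\perp$ follows, for example, from the \emph{upper} bound $|\dot v|\le g\kappa-a_0$.

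We turn to the case $q=1$. For comparison, the hypothesis of \cite[Th.~1]{source} is uniform observability of the linear system
\begin{equation}
\ddot F=a^\top z,\qquad \dot z=-\omega^\times z,\qquad z\in\mathbb R^3, \label{eq:ltv}
\end{equation}
with output $F$. This means that, for some $T$, all solutions satisfy $\|F\|\ge c\,|(F,\dot F,z)(t)|$ on every window.

\begin{lemma}[excited motions]\label{lem:pe}
(a) If $\bar b_\omega=\bar b_a=0$ and \eqref{eq:ltv} is uniformly observable, then the motion is $\UO_1$.

In the remaining parts, let Assumption~\ref{as:2} hold.

(b) If $\bar b_a=0$, the motion is $\UO_1$ if and only if there exist $T,\bar\mu>0$ such that
\begin{equation}
\int_t^{t+T}w_\varphi^2\,ds+\ell^2\sigma(t)\ge\bar\mu \label{eq:pe}
\end{equation}
for all $t\ge0$, $\varphi_0\in\mathbb R$ and $|\ell|\le\bar b_\omega$.

(c) Suppose that $v$ is bounded and that one of the following holds: $\bar b_\omega=0$; or $\inf_t\sigma>0$ for some $T$; or $\inf_t|a_\perp|>0$. Then the condition in (b) is equivalent to
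\begin{equation}
\inf_{t\ge0}\int_t^{t+T}a_E^2\,ds>0\quad\text{for some }T. \label{eq:scalar}
\end{equation}

(d) Let $\bar b_\omega$ and $\bar b_a$ be arbitrary. For a constant angle $\varphi_0$, put $\psi=(w_{\varphi_0},R^\top E_{\varphi_0}^\top e_3)\in\mathbb R^4$. The motion is $\UO_1$ if there exist $T,\bar\mu>0$ such that, for all $t$ and $\varphi_0$,
\begin{equation}
\sigma(t)\ge\bar\mu,\qquad\int_t^{t+T}\psi\psi^\top ds\ge\bar\mu I_4. \label{eq:both}
\end{equation}
\end{lemma}

\begin{proof}
(a) Here $E$ is constant, and \eqref{eq:alt} takes the form \eqref{eq:ltv} with $z=R^\top(E^\top e_3-e_3)$. Hence $E$ moves $e_3$ and $m$ by at most $CD$. The same then holds for $m\times e_3$. These three vectors form a basis, so $\varrho\le CD$.

(b) Assume \eqref{eq:pe} and take a twist. If $\ell^2\sigma\ge\bar\mu/2$, then $D_\varphi\ge\bar\mu/(2\bar b_\omega)\ge c\varrho_\varphi$. Otherwise $\|w_\varphi\|^2\ge\bar\mu/2$, so $|w_\varphi|\ge c$ on a subinterval of fixed length. By \eqref{eq:sine}, $\max|f_\varphi|\ge c\varrho_\varphi$. Lemma~\ref{lem:bump} and \eqref{eq:lip} give $D_\varphi\ge c\varrho_\varphi$ in this case too, and Lemma~\ref{lem:red}(a) yields $\UO_1$.

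Conversely, assume $\UO_1$ with window length $T$. Suppose that the left side of \eqref{eq:pe} tends to zero along a sequence of windows and twists. We may assume that the rates $\ell$ converge. If their limit is nonzero, then $\sigma\to0$, and Lemma~\ref{lem:red}(b) gives alternatives with $D\to0$ and $\varrho\ge2|\ell|\not\to0$. If their limit is zero, replace each $\ell$ by $0$. Perturb the angles by amounts tending to zero so that $\sin\varphi_0\neq0$. We still have $\|w_\varphi\|\to0$, and Lemma~\ref{lem:red}(b) gives $D\le C\varrho\|w_\varphi\|$ with $\varrho>0$. Both cases contradict $\UO_1$.

(c) Taking $\varphi\equiv0$ in \eqref{eq:pe} gives \eqref{eq:scalar}. For the converse, both terms of \eqref{eq:pe} are nondecreasing in $T$, so each case below may use its own window length.

First let $\ell=0$. By \eqref{eq:scalar}, there is $c_0>0$ such that $\|w_\varphi\|\ge c$ whenever $|\sin\varphi_0|\le c_0$. For the other angles, \eqref{eq:comp} gives
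\[
\Big|\int_t^{t+T}w_\varphi\Big|\ge g\kappa c_0T-2\sup|v|,
\]
which is positive for large $T$. Thus \eqref{eq:pe} holds for $\ell=0$. Since $\aI$ is bounded, it also holds for $|\ell|\le\ell_0$, for some $\ell_0>0$.

It remains to treat $|\ell|>\ell_0$. This case is empty if $\bar b_\omega=0$, and the second term of \eqref{eq:pe} settles it if $\inf\sigma>0$. If $\inf|a_\perp|>0$, note that every window of length $\pi/\ell_0$ contains a zero of $\cos\varphi$. There $|w_\varphi|=|a_\perp|$, and the Lipschitz bound gives $\|w_\varphi\|\ge c$.

(d) Given a twist, let $x=(-2\kappa\sin\varphi_0,\delta)$. Then $|f_\varphi-\psi^\top x|\le C|\ell|$. The function $\psi^\top x$ is $C|x|$-Lipschitz, and its maximal modulus is at least $c|x|$ by \eqref{eq:both}. Lemma~\ref{lem:bump} gives $c|x|\le\|f_\varphi\|_*+C|\ell|$. Since $|\ell|\le D_\varphi/\bar\mu$, we get $\varrho_\varphi\le CD_\varphi$, and Lemma~\ref{lem:red}(a) applies.
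\end{proof}

Some regularity such as Assumption~\ref{as:2} is needed to pass from PE to observability, also in \cite[Lemma~1]{source}. The signal $\aI=(\cos t^2,\sin t^2,-g)$ is PE, but its horizontal components have $\|\cdot\|_*\to0$ as $t\to\infty$, so \eqref{eq:ltv} is not uniformly observable.

\begin{lemma}[periodic motions]\label{lem:per}
Let Assumption~\ref{as:2} hold, let $\bar b_a=0$, and let $v$ and $R$ have a common period. Then the motion is $\UO_2$, unless $\mB$ is constant and $w_\varphi\equiv0$ on a half-line for some affine $\varphi$ with $0<|\ell|\le\bar b_\omega$. In this exceptional case it is not $\UO_q$ for any $q$.
\end{lemma}

\begin{proof}
The last statement follows from \eqref{eq:mirror}. Suppose that the motion is not $\UO_2$. By Lemma~\ref{lem:nope}(b), $a_E\not\equiv0$, so \eqref{eq:scalar} holds. By Lemma~\ref{lem:pe}(b) and (c), $\mB$ is constant and \eqref{eq:pe} fails for every $T$.

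By periodicity, $(t,\varphi_0,\ell)$ may be restricted to a compact set. For each $T$, the left side of \eqref{eq:pe} therefore vanishes at some point of this set. A limit point as $T\to\infty$ gives $w_\varphi\equiv0$ on a half-line. If $\ell=0$, averaging over a period gives $\sin\varphi_0=0$, and thus $a_E\equiv0$. Hence $\ell\neq0$.
\end{proof}

\subsection{Attitude and Bias Estimation on $\SO$}

The observer has an update period $T$, an integer order $N\geq1$, and a sequence of probing points $\xi_k\in\mathbb B_\omega$. We require that for each $r>0$ there be an integer $K(r)$ such that any $K(r)$ consecutive probing points come within $r$ of every point of $\mathbb B_\omega$. One such sequence is the projection onto $\mathbb B_\omega$ of
\[
\bar b_\omega\big(\sin k,\ \sin(\sqrt2\,k),\ \sin(\sqrt3\,k)\big).
\]
Indeed, by Kronecker's theorem, the points $k(1,\sqrt2,\sqrt3)$ are dense in the torus $(\mathbb R/2\pi\mathbb Z)^3$, and every block of consecutive points is a translate of the first block.

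Let $t_k=t_0+kT$. On $[t_k,t_{k+1})$ the bias estimates are constant, and
\begin{equation}
\dot{\hat R}=\hat R(\omega_y-\hat b_\omega)^\times,\qquad \ddot{\hat h}=g+e_3^\top\hat R(a_y-\hat b_a). \label{eq:predict}
\end{equation}
During the same period, the IMU is preintegrated to order $N$ about two centers, $\xi=\hat b_\omega(t_k)$ and $\xi=\xi_k$. In the local time $s=t-t_k$, and for a candidate gyroscope bias $b$, define $\Gamma_\xi=\sum_{j=0}^N\Gamma^{(j)}$ by
\begin{equation}
\dot\Gamma^{(j)}=\Gamma^{(j)}(\omega_y-\xi)^\times-\Gamma^{(j-1)}(b-\xi)^\times, \label{eq:taylor}
\end{equation}
with $\Gamma^{(-1)}=0$, $\Gamma^{(0)}(0)=I_3$ and $\Gamma^{(j)}(0)=0$ for $j\ge1$. For a candidate $\chi=(\eta_0,\eta_1,Q,b,d)\in\mathcal X$ for $X(t_k)$, the predicted altitude and the misfit on $[0,T]$ are
\begin{align}
\eta_\xi(s)&=\eta_0+\eta_1s+\tfrac12gs^2\notag\\
&\quad+e_3^\top Q\int_0^s(s-r)\Gamma_\xi(r)(a_y(r)-d)\,dr, \label{eq:eta}\\
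J_\xi(\chi)&=\|y-\eta_\xi\|+\|Q\Gamma_\xi m_y-m\|. \label{eq:misfit}
\end{align}
We add a penalty that dominates the truncation error:
\begin{equation}
U(\chi,\xi)=J_\xi(\chi)+(L_k+1)\,\epsilon_\xi(b), \label{eq:cost}
\end{equation}
where
\begin{align*}
\epsilon_\xi(b)&=\frac{(T|b-\xi|)^{N+1}}{(N+1)!},\\
L_k&=T^{3/2}\int_0^T(|a_y|+\bar b_a)\,ds+\|m_y\|.
\end{align*}

At time $t_{k+1}$, let $(\chi^\star,\xi^\star)$ minimize $U$ over $\chi\in\mathcal X$ and the two centers. A minimizer exists, since $U$ is continuous and coercive in $(\eta_0,\eta_1)$ and the other variables range over a compact set. If $(\hat X(t_k),\hat b_\omega(t_k))$ is a minimizer, it is selected. Other ties are broken arbitrarily. The estimate jumps to
\begin{equation}
\hat X(t_{k+1})=\big(\eta_{\xi^\star}(T),\ \dot\eta_{\xi^\star}(T),\ R^\star,\ b^\star,\ d^\star\big), \label{eq:jump}
\end{equation}
where all terms are evaluated at $\chi^\star$, and $R^\star$ is a rotation nearest to $Q^\star\Gamma_{\xi^\star}(T)$ in the Frobenius norm. The observer does not use the observability constant $\mu$.

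\begin{theorem}\label{thm:main}
Consider a motion satisfying Assumption~\ref{as:1}, with arbitrary known radii $\bar b_\omega,\bar b_a\ge0$. Let $q\ge1$ and $N+1>q$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] The motion is $\UO_q$.
\item[(ii)] For every sufficiently large $T$ and every $\alpha>0$, there is $C$ such that the observer \eqref{eq:predict}--\eqref{eq:jump} satisfies \eqref{eq:ges}.
\item[(iii)] Some exact estimator satisfies \eqref{eq:ges} for some $C,\alpha>0$.
\end{enumerate}
In (ii), any $T$ at least as large as the window length in (i) may be used. For such $T$, if $\bar b_\omega=0$ and $\nu=0$, the error vanishes for $t\ge t_0+T$.
\end{theorem}

\begin{proof}
\emph{(i)$\Rightarrow$(ii).} We first bound the truncation error. Let $\Gamma\in\SO$ solve $\dot\Gamma=\Gamma(\omega_y-b)^\times$ with $\Gamma(0)=I_3$. The remainders $Z_j=\Gamma-\sum_{i\le j}\Gamma^{(i)}$ satisfy $Z_{-1}=\Gamma$ and, for $j\ge0$,
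\[
\dot Z_j=Z_j(\omega_y-\xi)^\times-Z_{j-1}(b-\xi)^\times,\qquad Z_j(0)=0.
\]
The homogeneous flow is orthogonal, so $|Z_j(s)|\le|b-\xi|\int_0^s|Z_{j-1}|$. By induction, $|\Gamma-\Gamma_\xi|\le\epsilon_\xi(b)$. Let $J$ be the misfit \eqref{eq:misfit} computed with $\Gamma$ in place of $\Gamma_\xi$. Then $|J-J_\xi|\le L_k\epsilon_\xi$, and hence
\begin{equation}
J+\epsilon_\xi\le U\le J+(2L_k+1)\epsilon_\xi. \label{eq:sandwich}
\end{equation}

Let $J^0$ be $J$ computed from the noise-free measurements. Since $\nu\le1$, we have $L_k\le C$. By \eqref{eq:flow}, the noise changes $\Gamma$ by at most $C\nu$, so $|J-J^0|\le C\nu$ uniformly on $\mathcal X$. Moreover, $J^0(X(t_k))=0$. Put
\[
\Delta_k=\Delta(t_k),\qquad r_k=\min\{\Delta_k,\,|\xi_k-b_\omega|\}\le2\bar b_\omega.
\]
One of the two centers is within $r_k$ of $b_\omega$. Testing $U$ at this center and at $\chi=X(t_k)$ gives
\begin{equation}
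U(\chi^\star,\xi^\star)\le C\,\Xi_k,\qquad \Xi_k:=r_k^{N+1}+\nu. \label{eq:test}
\end{equation}
The lower bound in \eqref{eq:sandwich} then yields
\begin{equation}
J^0(\chi^\star)+\epsilon_{\xi^\star}(b^\star)\le C\,\Xi_k. \label{eq:fit}
\end{equation}

Consider the trajectory that starts at $\chi^\star$ and is driven by the noise-free IMU readings. It is an alternative with $\beta=b_\omega-b^\star$ and $\delta=b_a-d^\star$, and
\[
J^0(\chi^\star)=\|F\|+\|Em-m\|\ge D\ge\mu\varrho^q.
\]
Thus $\varrho\le C\,\Xi_k^{1/q}$ and $\|F\|\le C\,\Xi_k$. On the window, \eqref{eq:alt} gives $|E-I_3|+|f|\le C\varrho$. By \eqref{eq:sob}, this trajectory ends within $C(\varrho+\|F\|)$ of $X(t_{k+1})$. Its end point is also within $C(\epsilon_{\xi^\star}(b^\star)+\nu)$ of \eqref{eq:jump}. For the attitude, this uses the fact that passing to a nearest rotation at most doubles the Frobenius distance to any given rotation. Since $\Xi_k$ is bounded and $q\ge1$, we conclude that, for some constant $C_1$,
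\begin{equation}
\Delta_{k+1}\le C_1r_k^{(N+1)/q}+\nu',\qquad \nu':=C_1\nu^{1/q}. \label{eq:rec}
\end{equation}
In particular, $\Delta_k\le\bar\Delta$ for all $k\ge1$, where $\bar\Delta$ does not depend on the initial guess.

Given $\alpha>0$, put $\zeta=\min\{1/2,e^{-\alpha T}\}$. As $N+1>q$, we can choose $r>0$ with $C_1r^{(N+1)/q-1}\le\zeta$. If $\nu'>r/2$, then $\Delta_k\le2\bar\Delta\nu'/r$ for all $k\ge1$. Now let $\nu'\le r/2$. Whenever $r_j\le r$, inequality \eqref{eq:rec} gives $\Delta_{j+1}\le\zeta r_j+\nu'\le r$. By induction,
\[
\Delta_k\le\zeta^{k-j}r_j+2\nu'\qquad\text{for all }k>j.
\]
If $\Delta_0\le r$, use this with $j=0$. If $\Delta_0>r$, the probing sequence provides $j<K(r)$ with $r_j\le r<\Delta_0$. For $1\le k\le j$ we then use $\Delta_k\le\bar\Delta\le\bar\Delta\Delta_0/r$. In every case,
\[
\Delta_k\le C\zeta^k\Delta_0+C\nu^{1/q}\qquad\text{for all }k\ge0.
\]
Between jumps, \eqref{eq:flow} and \eqref{eq:predict} give $\Delta(t)\le C(\Delta_k+\nu)$, which proves \eqref{eq:ges}. If $\bar b_\omega=0$, then $r_k=0$, and \eqref{eq:rec} proves the last assertion of the theorem.

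\emph{(ii)$\Rightarrow$(iii).} The observer is exact. Indeed, if $\hat X(t_k)=X(t_k)$ and $n=0$, then $U(\hat X(t_k),\hat b_\omega(t_k))=0$. This minimizer is selected, and \eqref{eq:predict} and \eqref{eq:jump} reproduce $X$.

\emph{(iii)$\Rightarrow$(i).} Let $C_2$ and $\alpha$ be the constants in \eqref{eq:ges}. Take an alternative on $[t_0,t_0+T]$, with $T\ge1$ to be fixed below. Since $\varrho$ is bounded, only the case $D\le1$ needs proof. Choose the true biases $b_\omega=\beta/2$ and $b_a=\delta/2$, so that the second trajectory also has admissible biases. In \eqref{eq:alt}, choose $F$ with $\|F\|=\|f\|_*$.

On the window, the noise-free measurements of the second trajectory are measurements of the true one with $\nu\le D$. Start the estimator on the second trajectory and feed it these measurements. By exactness, it follows that trajectory. Applying \eqref{eq:sob} on $[t_0,t_0+1]$ gives $\Delta(t_0)\le C_3(\varrho+D)$, with $C_3$ independent of $T$. By \eqref{eq:flow}, $\varrho\le(1+T)\Delta(t_0+T)$. Therefore
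\[
\varrho\le(1+T)\,C_2\big(C_3e^{-\alpha T}(\varrho+D)+D^{1/q}\big).
\]
Fix $T$ so that $(1+T)C_2C_3e^{-\alpha T}\le1/2$. Then $\varrho\le D+2(1+T)C_2D^{1/q}\le CD^{1/q}$, which is $\UO_q$.
\end{proof}

Combining Theorem~\ref{thm:main} with Lemmas~\ref{lem:nope}--\ref{lem:per} gives the following explicit statement.

\begin{corollary}\label{cor}
For every sufficiently large $T$, the observer is globally exponentially stable and satisfies \eqref{eq:ges} in each of the following cases.
\begin{enumerate}
\item $N\ge1$ and $q=1$: there are no biases, and \eqref{eq:ltv} is uniformly observable.
\item $N\ge1$ and $q=1$: Assumption~\ref{as:2} holds, together with either \eqref{eq:both}, or $\bar b_a=0$ and \eqref{eq:pe}.
\item $N\ge2$ and $q=2$: Assumption~\ref{as:2} holds and $\bar b_a=0$. Moreover, either $v$ is bounded and $a_E\equiv0$, or $(v,R)$ is periodic and not exceptional in the sense of Lemma~\ref{lem:per}.
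\item $N\ge4$ and $q=9/2$: Assumption~\ref{as:2} holds, $\bar b_a=0$, $\inf|a_\perp|>0$, and $a_E$ has a zero in every closed interval of length $\tau$. Here any $T\ge3\tau$ may be used.
\end{enumerate}
\end{corollary}

Case 1 is the setting of \cite[Th.~1]{source}. When $a_E\equiv0$ in case 3, no exact estimator achieves a smaller $q$, by Lemma~\ref{lem:nope}(b). We do not claim that $9/2$ is optimal in case 4.

\subsection{Finite-Dimensional Implementation}

No measurement history has to be stored. By \eqref{eq:taylor}, $\Gamma_\xi=\sum_{|\mathbf i|\le N}(b-\xi)^{\mathbf i}G_{\mathbf i}$, where $\mathbf i\in\mathbb N^3$ is a multi-index and
\[
\dot G_{\mathbf i}=G_{\mathbf i}(\omega_y-\xi)^\times-\sum_{j:\,\mathbf i_j>0}G_{\mathbf i-e_j}e_j^\times.
\]
These matrices do not depend on the candidate. Each residual in \eqref{eq:misfit} therefore has the form $\Phi(s)\pi(\chi)$. Here $\pi$ is a fixed vector of monomials in $(\eta_0,\eta_1,Q,b-\xi,d)$. The matrix $\Phi$ is built from $1$, $s$, $y-gs^2/2$, $G_{\mathbf i}m_y$, and the double integrals of $G_{\mathbf i}$ and $G_{\mathbf i}a_y$. The squared norm of the residual is $\pi^\top W\pi$, where $\dot W=\Phi^\top\Phi$. The observer resets these integrators at $t_k$, runs them together with \eqref{eq:predict} and the integrals defining $L_k$, and evaluates $U$ from their final values. Its dimension depends on $N$ only.

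The minimization can also be simplified. Suppose that $\nu\le1$ now denotes a pointwise bound on $|n|$. Put $M(s)=\int_0^sm_y$ and
\[
Y(s)=\int_0^sm_y\times\omega_y-m_y(s)+m_y(0).
\]
From $\dot m_{\mathcal B}=\mB\times\omega$ we get $|Y-M\times b_\omega|\le C\nu$. Hence $|\Lambda b_\omega-\bar Y|\le C\nu$, where
\[
\Lambda=\int_0^T(|M|^2I_3-MM^\top),\qquad \bar Y=\int_0^TY\times M.
\]
Let $\lambda_1\ge\lambda_2\ge\lambda_3$ be the eigenvalues of $\Lambda$, with orthonormal eigenvectors $x_i$. The middle eigenvalue of $\int MM^\top$ is at most half its trace, so $\lambda_2\ge\|M\|^2/2$. If $\nu\le1/4$, then $|M(s)|\ge s/4$ as long as $s\sup|\omega|\le1$, and thus $\lambda_2\ge c$.

Set $b^\circ=\sum_{i=1}^2\lambda_i^{-1}x_ix_i^\top\bar Y$, or $b^\circ=0$ if $\lambda_2=0$. Restrict $b$ to the projections onto $\mathbb B_\omega$ of the points $b^\circ+\vartheta x_3$ with $|\vartheta|\le\bar b_\omega$. Restrict $Q$ to the rotations with $Qm_y(0)=|m_y(0)|\,m$, which form a circle when $m_y(0)\ne0$. Keep $\hat X(t_k)$ as an extra candidate, to preserve exactness.

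The restricted set contains a pair $(Q,b)$ within $C\nu$ of $(R(t_k),b_\omega)$. For $\nu\le1/4$ this follows from the bounds above, and for $\nu>1/4$ it follows from boundedness. Testing $U$ at this pair, with the true values of the other variables, gives \eqref{eq:test} again. The proof of \eqref{eq:ges} uses optimality only through \eqref{eq:test}, so \eqref{eq:ges} still holds. For fixed $(Q,b)$, minimizing over $(\eta_0,\eta_1,d)$ is a linear least-squares problem with a ball constraint. The nonconvex search thus involves only $\vartheta$ and one angle.

\section{ILLUSTRATIVE EXAMPLES}

The following motions show the reach and the limits of the results. They are checked analytically, and no numerical experiments are reported.

\emph{Hover and fading maneuvers.} Let $\bar b_a=0$ and $\dot v=0$, with any bounded continuous $\omega$. The PE conditions of \cite{source,sequel} fail, and for $\ell=0$ the function \eqref{eq:factor} has no first-order term in $\varphi_0$. Nevertheless, case 3 of Corollary~\ref{cor} gives global exponential convergence of the attitude and the gyroscope bias. The fading maneuver $\dot v=e^{-t}\sin t\,u_2$ is covered by case 4 with $\tau=\pi$. The restriction $\bar b_a=0$ cannot be removed here: for constant $R$, any $\delta$ orthogonal to $R^\top e_3$ is invisible.

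\emph{The test flight of \cite{source}.} There $m=(1,0,1)/\sqrt2$ and $\dot v=(-\cos t,-\sin2t,5\sqrt3\sin2t)$, so $v$ is bounded and $a_E=\sin2t$. The angular velocity is periodic and has no fixed direction, so $\mB$ cannot be constant over a period. Compactness in the phase and in $\mB(t)\in\mathbb S^2$ gives $\inf\sigma>0$. By Lemma~\ref{lem:pe}(b) and (c), the bound \eqref{eq:ges} holds with $q=1$ for $\bar b_a=0$ and every $\bar b_\omega$.

\emph{Both biases.} Let $\dot v=u_1\cos14t+u_2\sin14t$ and
\[
R(t)=\exp(te_3^\times)\exp(3te_1^\times)\exp(9te_3^\times).
\]
The frequencies $i+3j+9k$ with $i,j,k\in\{-1,0,1\}$ are distinct and have modulus at most $13$. Hence an affine relation among the entries of $R(t)$ holds for all Euler angles, that is, on all of $\SO$. In particular, $\mB$ is not constant. If $\psi^\top(x_0,\delta)\equiv0$, the frequency $14$ forces $x_0=0$, and the remaining relation forces $\delta=0$. Periodicity and compactness in $\varphi_0$ give \eqref{eq:both} with $T=2\pi$. The full state, with both biases, is therefore estimated globally and exponentially.

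\emph{Ambiguous motions.} Let $\bar b_a=0$. If $\dot v$ is a constant nonzero multiple of $u_2$ on a window, then \eqref{eq:mirror} holds there with $\ell=0$. A flight with bounded velocity can contain such windows of every length, with summable velocity increments. Bounded velocity therefore cannot replace the hypothesis on the zeros of $a_E$ in Lemma~\ref{lem:nope}(a). Finally, take $R$ constant, $0<\ell\le\bar b_\omega$ and
\[
\dot v=-g\kappa\,(u_1\cos2\ell t-u_2\sin2\ell t).
\]
Then $w_\varphi\equiv0$ for $\varphi=\ell t$, so the exceptional case of Lemma~\ref{lem:per} does occur. If $m^\top e_3\ne0$, this flight has $\aI$ PE in $\mathbb R^3$. The excitation conditions of \cite{source,sequel} are thus not sufficient for global estimation with an unknown gyroscope bias.

\section{CONCLUSION}

We have given a finite-dimensional barometer-aided observer for the attitude, the vertical motion, and constant IMU biases of known maximal size. With a suitable order and period, it achieves the robust global exponential bound \eqref{eq:ges} along every motion satisfying Assumption~\ref{as:1} for which an exact estimator can do so (Theorem~\ref{thm:main}). For bounded jerk and an unbiased accelerometer, Lemmas~\ref{lem:nope}--\ref{lem:per} show that excitation is required for an error linear in the noise, while exponential stability also holds in hover and during fading maneuvers. Online selection of the update period and an evaluation on flight data remain to be done.

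\begin{thebibliography}{99}

\bibitem{mahony} R. Mahony, T. Hamel, and J.-M. Pflimlin, ``Nonlinear complementary filters on the special orthogonal group,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~5, 2008.

\bibitem{hua} M.-D. Hua, ``Attitude estimation for accelerated vehicles using GPS/INS measurements,'' \emph{Control Eng. Pract.}, vol.~18, no.~7, 2010.

\bibitem{benallegue} M. Benallegue, A. Benallegue, R. Cisneros, and Y. Chitour, ``Velocity-aided IMU-based tilt and attitude estimation,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~10, 2023.

\bibitem{oliveira} T. L. de Oliveira, P. van Goor, T. Hamel, R. Mahony, and C. Samson, ``Pitot tube measure-aided air velocity and attitude estimation in GNSS denied environment,'' \emph{Eur. J. Control}, vol.~80, 101070, 2024.

\bibitem{pitot} M. Nyoba Tchonkeu, S. Berkane, and T. Hamel, ``Pitot-aided attitude and air velocity estimation with almost global asymptotic stability guarantees,'' arXiv:2602.08273, 2026.

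\bibitem{melis} A. Melis, T. Bouazza, H. Alnahhal, S. Benahmed, S. Berkane, and T. Hamel, ``Scalar-measurement attitude estimation on SO(3) with bias compensation,'' arXiv:2603.02478, 2026.

\bibitem{source} M. Nyoba Tchonkeu, S. Berkane, and T. Hamel, ``Barometer-aided attitude estimation,'' arXiv:2509.13649, 2025.

\bibitem{sequel} M. Nyoba Tchonkeu, S. Berkane, and T. Hamel, ``Attitude estimation using inertial and barometric measurements,'' arXiv:2607.13254, 2026.

\bibitem{michalska} H. Michalska and D. Q. Mayne, ``Moving horizon observers and observer-based control,'' \emph{IEEE Trans. Autom. Control}, vol.~40, no.~6, 1995.

\bibitem{forster} C. Forster, L. Carlone, F. Dellaert, and D. Scaramuzza, ``On-manifold preintegration for real-time visual-inertial odometry,'' \emph{IEEE Trans. Robot.}, vol.~33, no.~1, 2017.

\bibitem{nesterov} Yu. Nesterov, ``Modified Gauss--Newton scheme with worst case guarantees for global performance,'' \emph{Optim. Methods Softw.}, vol.~22, no.~3, 2007.

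\bibitem{tyukin} I. Y. Tyukin, E. Steur, H. Nijmeijer, and C. van Leeuwen, ``Adaptive observers and parameter estimation for a class of systems nonlinear in the parameters,'' \emph{Automatica}, vol.~49, no.~8, 2013.

\bibitem{chong} M. S. Chong, D. Ne\v{s}i\'c, R. Postoyan, and L. Kuhlmann, ``Parameter and state estimation of nonlinear systems using a multi-observer under the supervisory framework,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~9, 2015.

\bibitem{hybrid} S. Berkane, A. Abdessameud, and A. Tayebi, ``On the design of globally exponentially stable hybrid attitude and gyro-bias observers,'' arXiv:1605.05640, 2016.

\bibitem{sontag} E. D. Sontag and Y. Wang, ``Output-to-state stability and detectability of nonlinear systems,'' \emph{Syst. Control Lett.}, vol.~29, no.~5, 1997.

\bibitem{shuster} M. D. Shuster, ``Deterministic three-axis attitude determination,'' \emph{J. Astronaut. Sci.}, vol.~52, no.~3, 2004.

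\bibitem{adams} R. A. Adams and J. J. F. Fournier, \emph{Sobolev Spaces}, 2nd ed. Academic Press, 2003.

\end{thebibliography}

\end{document}
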